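# How Much Concentration Does Preprocess-then-Optimize Need? A Short Proof for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhao and Zou (2024) model in-context sparse regression in multi-head transformers by a two-stage algorithm: rescale each feature by its empirical correlation with the label, then run gradient descent. Their main theorem bounds the excess risk of this algorithm. We give a short proof whose only outside ingredient is the scalar $\chi^2$ tail bound. The key observation is that entrywise covariance bounds, measured relative to the standard deviations, survive any rescaling of the features, even one computed from the same sample. The proof also removes a factor $\log t$ from the bound, where $t$ is the number of gradient steps. For diagonal covariance, a few more lines give the bound under a sample size condition that does not involve $t$.

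## 1 Introduction

Transformers can fit a linear model from the examples in their prompt (Garg et al., 2022), and a common explanation is that their layers carry out gradient steps (von Oswald et al., 2023). For sparse targets, Chen et al. (2024) refined this picture. In their *preprocess-then-optimize* algorithm, the first layer reweights the features and the later layers run gradient descent (GD) on the reweighted data. Their main theorem bounds the resulting excess risk. It is the first theorem of Section 6 of the arXiv version and is proved in Appendix C there.

The difficulty is that the weights and the gradient steps use the same sample. The original proof, which is the only one we know of, handles this with seven lemmas. It expands the reweighted sample covariance around its population value and controls the resulting terms with the operator norm theorem of Koltchinskii and Lounici (2017). It then splits the bias and the variance into two terms each, and treats the noise by a further expansion.

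We avoid these expansions. The inequality
$$|\hat\Sigma_{jk}-\Sigma_{jk}|\le\alpha\sqrt{\Sigma_{jj}\Sigma_{kk}}$$
keeps its form when the coordinates are rescaled, however the scales were chosen. Squaring and summing the rescaled inequalities bounds the covariance error by a trace, and the same trace bounds the noise. What remains is one deterministic estimate for GD. Our contributions are the following.

- We prove the theorem of Chen et al., without its factor $\log t$, from two elementary lemmas. The proof uses one union bound and no matrix concentration theorem.
- We show that the original sample size condition and stopping time are compatible only in a narrow range. For diagonal covariance, the same method removes this restriction.
- We make the normalizations behind the theorem explicit, and show by example that they cannot be dropped.

## 2 Additional Related Work

**Reweighted features.** From Chen et al. (2024) we keep the comparison vector $\hat R^{-1}w^\star$ on the support, the error recursion, and the use of coordinatewise tail bounds for the weights and the noise. Warmuth et al. (2024) analyze a related "priming" method on orthogonal designs. It reweights by the least squares solution and then applies ridge regression.

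**Early stopping.** Lemma A.2 is a form of the classical comparison between $t$ steps of GD and ridge regression with penalty $1/(\eta t)$ (Engl et al., 1996; Yao et al., 2007; Zou et al., 2022, Lemma 5.4). Paik et al. (2026) obtain short fixed-design risk bounds from a basic inequality that serves the same purpose. The effective dimension in Appendix B is standard in the analysis of ridge regression (Caponnetto and De Vito, 2007).

**Entrywise covariance bounds.** The polarization argument in Lemma A.1 is standard; see Bickel and Levina (2008). Passing from entrywise bounds to quadratic forms is familiar from the Lasso literature (van de Geer and Bühlmann, 2009). Neither of our lemmas is therefore new. What we add is the observation that, by scale invariance, they suffice for this theorem.

## 3 Preliminaries

**Sparse linear regression.** Let $x\sim\mathsf N(0,\Sigma)$ in $\mathbb R^d$, with $d\ge2$. Let $y=\langle w^\star,x\rangle+\epsilon$, where $\epsilon\sim\mathsf N(0,\sigma^2)$ is independent of $x$. The support $\mathcal S$ of $w^\star$ satisfies $1\le|\mathcal S|\le s$. Chen et al. define their model with diagonal $\Sigma$; we assume this only where stated. We observe $n$ independent examples and write $\hat{\mathbb E}$ for the sample average. Put
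$$r=\mathbb E[xy]=\Sigma w^\star,\quad \hat r=\hat{\mathbb E}[xy],\quad R=\operatorname{diag}(r),\quad \hat R=\operatorname{diag}(\hat r),\quad \hat\Sigma=\hat{\mathbb E}[xx^\top].$$

**The algorithm.** GD with step size $\eta>0$ on the loss $\frac12\hat{\mathbb E}(\langle \hat Rx,w\rangle-y)^2$ gives the iterates
$$\tilde w^0=0,\qquad \tilde w^{k+1}=\tilde w^k-\eta\hat R\big(\hat\Sigma\hat R\tilde w^k-\hat r\big).\tag{1}$$
After $t\ge1$ steps, the excess risk on a fresh example is
$$\mathcal E(\tilde w^t):=\mathbb E_{x,y}\big(\langle\hat Rx,\tilde w^t\rangle-y\big)^2-\sigma^2=(\hat R\tilde w^t-w^\star)^\top\Sigma\,(\hat R\tilde w^t-w^\star).$$
Chen et al. halve the loss and subtract its minimum over $w$. Their excess risk is thus at most $\mathcal E/2$, with equality when $\hat R$ is invertible.

**Assumption 3.1.** For a fixed constant $B$, we have $\|\Sigma\|,\|w^\star\|,\sigma\le B$. Moreover, $\min_{j\in\mathcal S}|r_j|\ge\beta>0$.

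The bound on $\sigma$ is implicit in Chen et al., who absorb $\max_j\Sigma_{jj}+\sigma^2$ into their constants (their Lemmas C.1 and C.2). Our Appendix C shows that the theorem fails without it.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. For $\delta\in(0,1)$, set
$$\ell=\log(d/\delta),\qquad T=\operatorname{tr}(R\Sigma R),\qquad\rho=\|R\Sigma R\|.$$
In each theorem, $C\ge1$ is a sufficiently large constant and $c\le1$ is a sufficiently small positive constant, both depending only on $B$. The symbols $\lesssim$ and $\gtrsim$ hide factors that depend on $B$ but not on $C$ or $c$. The symbol $\simeq$ means that both hold.

## 4 Excess Risk Bounds

Theorems 4.1 and 4.2 are proved in Appendix A, and Theorem 4.3 in Appendix B. We begin with the theorem of Chen et al., in a slightly stronger form.

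**Theorem 4.1.** *Under Assumption 3.1, suppose that*
$$n\ge\frac{C\,t^2s}{\beta^2}\big(\operatorname{tr}^{2/3}(\Sigma)+T\big)\,\ell,\qquad\eta\le\frac c\rho,\tag{2}$$
*and that one of the following holds:*

- *(a) $\|R\|\ge1/B$;*
- *(b) $\Sigma$ is diagonal and $\eta\le cn/\ell$.*

*Let*
$$V=\frac{\sigma^2T\ell}{n}+\frac{\sigma^2s\operatorname{tr}(\Sigma)\,\ell^2}{n^2}.$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E(\tilde w^t)\lesssim\frac1{\beta^2\eta t}+\eta t\,V.$$
*In particular, $\eta t\simeq\beta^{-1}V^{-1/2}$ gives $\mathcal E(\tilde w^t)\lesssim\sqrt V/\beta$.*

The original theorem concludes $(\log t)\sqrt V/\beta$, and has an unspecified polynomial in $\ell$ in (2). Its normalization is written $\|R\|,\|\Sigma\|,\|w^\star\|\simeq O(1)$, where $\simeq$ is defined as a two-sided bound. Case (a) therefore contains the original theorem, for arbitrary $\Sigma$.

One may instead read that normalization as upper bounds only. Case (b) covers this reading in the original diagonal model. Its condition on $\eta$ follows from (2), after enlarging $C$, in both of the following situations:

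- $\eta\lesssim1$, as the original proof assumes when it bounds the bias. Indeed, $\beta\lesssim\|\Sigma\|\lesssim\operatorname{tr}^{1/3}(\Sigma)$, so (2) gives $n/\ell\gtrsim C$.
- $\Sigma_{jj}\gtrsim1$ for some $j\in\mathcal S$, as in the original examples with $w^\star_j=\pm1/\sqrt s$. Here $1/\rho\lesssim\beta^{-2}\lesssim n/(C\ell)$.

With upper bounds only and no such condition, the statement is false (Appendix C).

We deduce Theorem 4.1 from the next result, which records what the argument uses.

**Theorem 4.2.** *Under Assumption 3.1, let $N=\eta t\,\big(T+\operatorname{tr}(\Sigma)\ell/n\big)$ and suppose that*
$$n\ge C\big(\|\Sigma\|/\beta^2+N^2\big)\,\ell,\qquad\eta\,(\rho+\ell/n)\le c.\tag{3}$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E(\tilde w^t)\lesssim\frac1{\beta^2\eta t}+\frac{\sigma^2N\ell}{n}.$$

Condition (2) bounds $t$ from above, while the tuning $\eta t\simeq\beta^{-1}V^{-1/2}$ bounds it from below. In case (a), the two are compatible only if $s\operatorname{tr}^{1/3}(\Sigma)\lesssim\beta^4$ (Appendix C). Our proof does not use this restriction, since it applies to every pair $(\eta,t)$ allowed by (2). In the diagonal model the restriction can be removed.

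**Theorem 4.3.** *If $\Sigma$ is diagonal, Theorem 4.2 holds with $N$ replaced, in both hypothesis and conclusion, by*
$$N'=\min\{s,\ \eta t\,T\}+\eta t\operatorname{tr}(\Sigma)\,\ell/n.$$

To see the consequence, let $\sigma>0$ and take $\eta t\simeq\beta^{-1}V^{-1/2}$, with $\eta$ as in (3). The second term of $V$ gives $N'\lesssim s+\sqrt{\operatorname{tr}(\Sigma)/s}\,/(\beta\sigma)$, and we also have $\sigma^2N'\ell/n\le\eta tV$. Hence $\mathcal E(\tilde w^t)\lesssim\sqrt V/\beta$ as soon as $n$ exceeds a large constant times
$$\Big(\frac1{\beta^2}+s^2+\frac{\operatorname{tr}(\Sigma)}{s\beta^2\sigma^2}\Big)\ell .$$
This condition does not involve $t$, and it holds for all large $n$.

## 5 Conclusions and Limitations

The risk bound for preprocess-then-optimize follows from scalar concentration and one deterministic estimate. The dependence between the weights and the sample needs no separate treatment, because the concentration event is invariant under diagonal rescaling.

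Bounding the operator norm by the Frobenius norm is enough for the original theorem, but we do not claim that condition (3) is optimal. We also do not revisit the other results of Chen et al.: the transformer constructions, the bound for GD on raw features, and the isotropic comparison.

## Appendix A Proof of Theorems 4.1 and 4.2

Put $\alpha=7\sqrt{\ell/n}$ and $\lambda=1/(\eta t)$. We use two lemmas, both proved in Section A.4.

**Lemma A.1.** *If $\alpha<1$, then with probability at least $1-\delta$,*
$$\big|\hat{\mathbb E}[x_jz]-\mathbb E[x_jz]\big|\le\alpha\sqrt{\Sigma_{jj}\,\mathbb Ez^2}$$
*for every coordinate $x_j$ of $x$ and every $z\in\{x_1,\dots,x_d,y,\epsilon\}$.*

**Lemma A.2.** *Let $0\preceq\eta A\preceq I$ and $A_\lambda=A+\lambda I$. If $e_{k+1}=(I-\eta A)e_k+\eta g$ for all $k\ge0$, then*
$$\|e_t\|_{A_\lambda}^2\le2\lambda\|e_0\|^2+8\|g\|_{A_\lambda^{-1}}^2 .$$

In Sections A.1 and A.2 we assume (3), but do not yet use its term $N^2$.

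### A.1 Bounding the Weights

Let $\gamma=\alpha\sqrt{\|\Sigma\|\,\mathbb Ey^2}$. Since $\mathbb Ey^2\lesssim1$, we have $\gamma^2\lesssim\|\Sigma\|\ell/n$, so (3) gives $\gamma\le\beta/2$. For $j\in\mathcal S$, Cauchy–Schwarz gives $\beta\le|r_j|\le\gamma/\alpha$, and hence $\alpha\le1/2$. We work on the event of Lemma A.1 from now on. The rest of the argument is deterministic.

The case $z=y$ shows that $\Delta=\hat R-R$ satisfies $\|\Delta\|\le\gamma$. Thus $|\hat r_j|\ge\beta/2$ on $\mathcal S$. Define $u_j=w_j^\star/\hat r_j$ on $\mathcal S$ and $u_j=0$ elsewhere. Then
$$\hat Ru=w^\star,\qquad\|u\|\le2\|w^\star\|/\beta.\tag{4}$$

Let $H=\hat R\Sigma\hat R$. From $H\preceq2R\Sigma R+2\Delta\Sigma\Delta$ and the step size condition in (3), we get
$$\operatorname{tr}H\le2T+2\gamma^2\operatorname{tr}\Sigma\lesssim\lambda N,\qquad\eta\|H\|\le2\eta\big(\rho+\gamma^2\|\Sigma\|\big)\le\tfrac13.\tag{5}$$

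### A.2 Rescaling the Entrywise Bounds

Let $A=\hat R\hat\Sigma\hat R\succeq0$, $g=\hat R\,\hat{\mathbb E}[x\epsilon]$ and $e_k=\tilde w^k-u$. By (4), $\hat R\hat r=Au+g$. Therefore (1) gives
$$e_0=-u,\qquad e_{k+1}=(I-\eta A)e_k+\eta g,\qquad\mathcal E(\tilde w^t)=\|e_t\|_H^2.$$
In Lemma A.1, multiply the case $z=x_k$ by $|\hat r_j\hat r_k|$, and the case $z=\epsilon$ by $|\hat r_j|$. Since $H_{jj}=\hat r_j^2\Sigma_{jj}$, this yields
$$|A_{jk}-H_{jk}|\le\alpha\sqrt{H_{jj}H_{kk}},\qquad|g_j|\le\alpha\sigma\sqrt{H_{jj}}.\tag{6}$$

### A.3 Final Bound

*Proof of Theorem 4.2.* Squaring and summing (6) gives
$$\|A-H\|\le\|A-H\|_F\le\alpha\operatorname{tr}H,\qquad\|g\|^2\le\alpha^2\sigma^2\operatorname{tr}H.$$
By (3), $\alpha N\le7/\sqrt C$, so (5) gives $\alpha\operatorname{tr}H\le\lambda/2$. Hence $H\preceq A_\lambda$ and $\eta\|A\|\le\frac13+\frac1{2t}\le1$. Lemma A.2, together with (4) and (5), now gives
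$$\mathcal E(\tilde w^t)\le\|e_t\|^2_{A_\lambda}\le2\lambda\|u\|^2+\frac{8\|g\|^2}\lambda\le\frac{8\lambda\|w^\star\|^2}{\beta^2}+\frac{8\alpha^2\sigma^2\operatorname{tr}H}{\lambda}\lesssim\frac1{\beta^2\eta t}+\frac{\sigma^2N\ell}n.\qquad\blacksquare$$

*Proof of Theorem 4.1.* Since $\sigma^2N\ell/n\le\eta tV$, it suffices to check (3). Write $\theta=\sqrt{\ell/n}$ and $m=\operatorname{tr}^{1/3}(\Sigma)$. From $\|\Sigma\|\le\min\{B,m^3\}$ we get $\|\Sigma\|\lesssim m$ and $\|\Sigma\|\lesssim m^2$. Condition (2) gives $t\sqrt s\,m\theta\le\beta/\sqrt C$, and so
$$\frac{\theta^2\|\Sigma\|}{\beta^2}\lesssim\frac1C,\qquad\theta N=\eta\,(t\theta T+t\theta^3m^3)\le\frac{1}{\rho\sqrt C}\Big(\frac{\beta T}{\sqrt s\,m}+\beta^3\Big).$$
It remains to show that the last bracket is $\lesssim\rho$ and that $\eta\theta^2\lesssim c$. Then (3) follows by taking $C$ large and $c$ small in Theorem 4.1.

*Case (a).* Choose $j$ with $|r_j|=\|R\|$. Since $r_j^2\le\Sigma_{jj}\mathbb Ey^2$, we have $\rho\ge r_j^2\Sigma_{jj}\ge r_j^4/\mathbb Ey^2\gtrsim1$. Also $m\gtrsim\|\Sigma\|\gtrsim\|R\|\gtrsim1$, while $\beta\lesssim1$ and $T\le\|\Sigma\|\|r\|^2\lesssim1$. So both the bracket and $\theta^2\le\beta^2/m^2$ are $\lesssim1\lesssim\rho$.

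*Case (b).* Here $\eta\theta^2\le c$ by assumption, and $r_j=\Sigma_{jj}w_j^\star$. We have $T\le|\mathcal S|\rho$ and $\beta\sqrt{|\mathcal S|}\le\|r\|\lesssim\|\Sigma\|\lesssim m$, so $\beta T/(\sqrt s\,m)\lesssim\rho$. For any $j\in\mathcal S$, we also have $\beta^3\le|r_j|^3=|w_j^\star|\,r_j^2\Sigma_{jj}\lesssim\rho$. $\blacksquare$

### A.4 Proof of the Lemmas

*Proof of Lemma A.1.* We use the tail bound
$$\mathbb P\big(|\chi_n^2/n-1|\ge\alpha\big)\le2e^{-n\alpha^2/8}\qquad(0<\alpha<1)$$
(Wainwright, 2019, Example 2.11).

Fix a pair $(x_j,z)$. The claim is trivial if either variable has variance zero. Otherwise, rescale them to unit-variance variables $a,b$, and put $\xi_\pm=(a\pm b)/2$. These are centered Gaussians with
$$ab=\xi_+^2-\xi_-^2,\qquad\mathbb E\xi_+^2+\mathbb E\xi_-^2=1.$$
Outside an event of probability at most $4e^{-n\alpha^2/8}$, we have $|\hat{\mathbb E}\xi_\pm^2-\mathbb E\xi_\pm^2|\le\alpha\,\mathbb E\xi_\pm^2$ for both signs. Then $|\hat{\mathbb E}[ab]-\mathbb E[ab]|\le\alpha$.

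There are $d(d+2)\le2d^2$ pairs, and $n\alpha^2/8\ge6\ell$. The total failure probability is at most $8d^2(\delta/d)^6\le\delta$. $\blacksquare$

*Proof of Lemma A.2.* We have $e_t=p(A)e_0+q(A)g$, where
$$p(a)=(1-\eta a)^t,\qquad q(a)=\eta\sum_{k=0}^{t-1}(1-\eta a)^k.$$
Let $0\le a\le1/\eta$. Summing the geometric series gives $aq=1-p$. Since $\lambda q$ is the average of the powers $(1-\eta a)^k$ over $k<t$, we also have $0\le p\le\lambda q\le1$. Therefore
$$(a+\lambda)p\le\lambda(aq+p)=\lambda,\qquad(a+\lambda)q\le2.$$
It follows that $(a+\lambda)p^2\le\lambda$ and $(a+\lambda)q^2\le4/(a+\lambda)$. Applying these at each eigenvalue of $A$ gives
$$\|e_t\|^2_{A_\lambda}\le2\|p(A)e_0\|^2_{A_\lambda}+2\|q(A)g\|^2_{A_\lambda}\le2\lambda\|e_0\|^2+8\|g\|^2_{A_\lambda^{-1}}.\qquad\blacksquare$$

This completes the proof of the main theorem. It does not depend on the remaining appendices.

## Appendix B Proof of Theorem 4.3

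Sections A.1 and A.2 apply unchanged. Now $W=H+\lambda I$ is diagonal, so we can rescale (6) once more, by $W^{-1/2}$. With $\hat N=\sum_jH_{jj}/(H_{jj}+\lambda)$, squaring and summing gives
$$\|W^{-1/2}(A-H)W^{-1/2}\|_F\le\alpha\hat N,\qquad\|g\|_{W^{-1}}^2\le\alpha^2\sigma^2\hat N.$$

By (5), $\hat N\le\operatorname{tr}(H)/\lambda\lesssim N$. For $j\notin\mathcal S$ we have $r_j=0$, so $H_{jj}\le\gamma^2\Sigma_{jj}$. This gives the second bound $\hat N\le s+\gamma^2\operatorname{tr}(\Sigma)/\lambda$. Together they show that $\hat N\lesssim N'$, and the sample size condition yields $\alpha\hat N\le1/2$.

Consequently $\frac12W\preceq A_\lambda\preceq\frac32W$. In particular, $\eta\|A\|\le\frac32\eta\|H\|+\frac1{2t}\le1$. By Lemma A.2 and (4),
$$\mathcal E(\tilde w^t)\le2\|e_t\|_{A_\lambda}^2\le4\lambda\|u\|^2+32\|g\|^2_{W^{-1}}\lesssim\frac1{\beta^2\eta t}+\frac{\sigma^2N'\ell}n.\qquad\blacksquare$$

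## Appendix C Additional Details on the Hypotheses

In the two examples below, $d=t=2$, $s=1$, $\delta=1/2$, $w^\star=(1,0)$ and $\eta t=\beta^{-1}V^{-1/2}$. The constants $C$ and $c$ in (2) are arbitrary. Since $\ell$ and $t$ are fixed, extra powers of $\ell$ and the factor $\log t$ make no difference. By (1),
$$\hat R\tilde w^2=2\eta\hat R^2\hat r-\eta^2\hat R^2\hat\Sigma\hat R^2\hat r.\tag{7}$$

**The bound on the noise cannot be dropped.** Take $\Sigma=I$ and $\beta=1$, and fix $n$ satisfying (2). Write $\epsilon=\sigma\epsilon'$ and let $\sigma\to\infty$. Then $\sqrt V$ and $1/\eta$ are constant multiples of $\sigma$, so eventually $\eta\le c/\rho$. Almost surely, $\hat\Sigma$ is invertible and $\hat r/\sigma$ tends to $\hat{\mathbb E}[x\epsilon']$, which has no zero coordinate. By (7), the risk grows like $\sigma^6$, while the claimed bound grows like $\sigma$.

**Conditions (a) and (b) cannot both be dropped.** Fix $\mu\in(0,1)$ with $\frac52C\mu^{1/6}<c$. Take
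$$\sigma=1,\qquad\Sigma=\operatorname{diag}(\beta,\mu),\qquad\beta^2=5C\ell\mu^{2/3}/n,$$
and let $n\to\infty$. Then $\rho=T=\beta^3$ and $V\sim\mu\ell^2/n^2$, so $\eta\rho\to\frac52C\mu^{1/6}$. Thus Assumption 3.1 and (2) hold for large $n$, and $\eta$ has order $n^{3/2}$.

Both $\hat r_1$ and $\hat\Sigma_{21}$ are $O_{\mathbb P}(n^{-1/2})$. Moreover, $\hat\Sigma_{22}\to\mu$ in probability, and $\sqrt n\,\hat r_2\to\mathsf N(0,\mu)$ in distribution. The second coordinate of (7) is
$$2\eta\hat r_2^3-\eta^2\hat r_2^2\hat\Sigma_{21}\hat r_1^3-\eta^2\hat\Sigma_{22}\hat r_2^5=O_{\mathbb P}(1)-\eta^2\hat\Sigma_{22}\hat r_2^5,$$
and the last term has order $\sqrt n$. The risk therefore tends to infinity in probability, while $\sqrt V/\beta\to0$.

**Compatibility of (2) with the tuning.** In case (a), Section A.3 shows that $\eta,\beta,T\lesssim1$ and $m=\operatorname{tr}^{1/3}(\Sigma)\gtrsim1$. The tuning $\eta t\simeq\beta^{-1}V^{-1/2}$ then forces $\beta^2t^2V\gtrsim1$. On the other hand, (2) gives $t^2\ell/n\le\beta^2/(sm^2)$, so
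$$t^2V\lesssim\frac{\beta^2}{sm^2}+\frac{\beta^4}{sm}\lesssim\frac{\beta^2}{sm}.$$
Together these imply $s\operatorname{tr}^{1/3}(\Sigma)\lesssim\beta^4$, as stated in Section 4.
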